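# Relative Attitude Formation Tracking with Blind Cones: An Asymptotically Sharp Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative attitude tracking from line-of-sight measurements is studied for a daisy chain of spacecraft at fixed positions, where each sensor is blind in a body-fixed cone. A command leaves one common rotation of the spacecraft free. It is shown that this rotation can keep every line of sight in view, for every smooth command of bounded rate, if the half-angles of the cones sum to less than some $\Sigma<\pi$ and each is below a constant depending only on $\Sigma$. The constant $\pi$ cannot be increased. An explicit sufficient condition, with $2$ in place of $\pi$ to first order, is also given. Under either condition, a causal switching law yields local exponential tracking with no loss of measurements. Steering that depends continuously on the command cannot realize all commands, however small the cones are. For a regular polygon with an even number $n$ of spacecraft, the largest admissible half-angle has order $1/n$, although every constant command tolerates order $1/\sqrt n$.

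## I. Introduction

Lines of sight (LOS) between spacecraft determine their relative attitudes [2], and they can be fed back directly to control a formation [1], [3]. Wu and Lee [1] track arbitrary relative attitude commands along a daisy chain in this way. Their controller needs every assigned LOS at all times. A real sensor has directions in which it cannot see, such as those behind its mount, and a large relative rotation may carry a LOS into one of them.

The formulation of [1] contains a possible remedy. Only relative attitudes are commanded, so the desired absolute angular velocities may be any that are compatible with the command. This paper asks whether that freedom suffices to keep all LOS visible, and how large the blind regions may be.

Work on attitude control with exclusion cones includes potential functions [4], reference governors [5], graph search [6], and reference shaping for a single moving cone [7]. The difficulty here is different. Many cones constrain one rotation, and the command moves them through one another without restriction. They can therefore join into a wall and sweep out every admissible attitude. Sweeping has been studied for mobile sensor networks [8], [9], where topological tests are applied to a given motion. These works do not give a bound on cone sizes that guarantees feasibility for all motions.

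In this paper, such a bound is obtained for formations with fixed positions. With $m$ cones of equal half-angle, the threshold for the worst positions and sensor mountings is $(\pi+o(1))/m$ as $m\to\infty$. Under the sufficient conditions, a switching choice of the desired angular velocities lets the feedback law of [1] be used unchanged, for initial states near the reference. Discontinuous dependence on the command is shown to be unavoidable. For regular polygons and for random formations, a single revolution of one link forces a loss of sight with cones of half-angle $O(1/n)$ and $O(\log n/n)$, respectively.

The main tool is the solution of the isoperimetric problem in real projective space by Ritoré and Ros [10], [11]. The use of isoperimetry to rule out sweeping is known from search problems on grids [12]. Applied directly, it gives the constant $2$ here. The constant $\pi$ comes from showing that a thin tube contributes only its diameter to a wall, by a localization argument for functions of bounded variation [13]. The obstruction to continuous steering is similar in spirit to those for redundant manipulators [14].

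## II. Problem Formulation

### A. Formation Configuration and Blind Cones

The notation follows [1]. There are $n\ge3$ spacecraft with attitudes $R_i\in\mathsf{SO}(3)$ and relative attitudes $Q_{ij}=R_j^TR_i$. The inertial direction from Spacecraft $i$ to Spacecraft $j$ is $s_{ij}\in\mathsf S^2$, and it is observed as $b_{ij}=R_i^Ts_{ij}$.

**Assumption 1.** The positions are distinct and fixed. The edge set $\mathcal E$ consists of the pairs $(i,i+1)$ and $(i+1,i)$ for $1\le i<n$.

**Assumption 2.** Each edge is assigned a third spacecraft $\rho(i,j)=\rho(j,i)$, which is not on the line through $i$ and $j$. For $(i,j)\in\mathcal E$, Spacecraft $i$ measures $b_{ij}$ and $b_{i\rho(i,j)}$.

Let $\mathcal S$ be the set of pairs $(i,j)$ for which $b_{ij}$ is measured. Spacecraft $i$ measures $m_i\in\{2,3,4\}$ directions, and the total $m=|\mathcal S|$ satisfies $2n\le m\le4n$.

**Assumption 3.** Each $(i,j)\in\mathcal S$ has a *blind axis* $x_{ij}\in\mathsf S^2$, fixed in the $i$-th body frame, and a half-angle $\epsilon_{ij}\in[0,\pi)$. The LOS is *visible* if $\angle(b_{ij},x_{ij})>\epsilon_{ij}$, and *hidden* otherwise.

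Sensors on the same spacecraft may have equal or different blind axes.

### B. Commands and Attitude Dynamics

A *command* is a smooth curve $C(t)=(C_1(t),\dots,C_n(t))\in\mathsf{SO}(3)^n$, which prescribes $Q^d_{ij}=C_j^TC_i$. Any desired relative attitudes on the chain have this form, with $C_1=I$ and $C_{i+1}=C_iQ^d_{i+1,i}$. The command is realized exactly when
$$R_i=GC_i\quad\text{for all } i$$
for some *common rotation* $G\in\mathsf{SO}(3)$. The angle between a LOS and its blind axis is then
$$\theta_{ij}(G,C)=\angle(GC_ix_{ij},\,s_{ij}),$$
and the *visible set* is
$$F(C)=\{G\in\mathsf{SO}(3)\mid \theta_{ij}(G,C)>\epsilon_{ij}\text{ for all }(i,j)\in\mathcal S\}.$$

Let $d(G,G')$ be the rotation angle of $G^TG'$, and let $d(C,C')=\max_id(C_i,C_i')$. Then
$$|\theta_{ij}(G,C)-\theta_{ij}(G',C')|\le d(G,G')+d(C,C').\tag{1}$$

A command on a compact time interval is *blinding* if no continuous curve satisfies $G(t)\in F(C(t))$ throughout. For given positions, assignment map and blind axes, the *critical half-angle* $\epsilon^*$ is the supremum of those $\epsilon$ for which no command is blinding when all $\epsilon_{ij}=\epsilon$.

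A blinding command also prevents asymptotic tracking. Extend it to a smooth periodic command, suppose that the relative attitudes converge to it, and put $G=R_1C_1^T$. Then $d(R_i,GC_i)\to0$. Hence, for any strictly larger half-angles, some LOS is hidden in every sufficiently late period.

The attitude dynamics are
$$J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i,\tag{2}$$
where $J_i$ is the inertia matrix, $u_i$ is the control moment, and $\hat xy=x\times y$. The half-turn about $v\in\mathsf S^2$ is denoted by $H_v=2vv^T-I$.

## III. Blind Cones Between Two Spacecraft

We begin with the set excluded by one sensor, and then consider two sensors that look at each other.

### A. Geometry of a Blind Cone

Let $\mu$ be the Haar probability measure on $\mathsf{SO}(3)$. The gradient $\nabla f(G)\in\mathbb R^3$ is defined by
$$\eta\cdot\nabla f(G)=\frac{d}{d\tau}\Big|_{\tau=0}f(\exp(\tau\hat\eta)G).$$
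For $f$ of bounded variation, $Df$ is the $\mathbb R^3$-valued measure satisfying $\int\zeta\,dDf=-\int f\nabla\zeta\,d\mu$ for smooth $\zeta$. The perimeter $P(U)$ is the total variation of $D1_U$. It is the usual boundary area for the metric $d$, divided by the volume of $\mathsf{SO}(3)$.

With this metric, $\mathsf{SO}(3)$ is a round real projective space. We use the following theorem of [10]; see also [11, Corollary 1.3].

*Among subsets of $\mathsf{SO}(3)$ of a given measure in $(0,1)$, the least perimeter is attained by a geodesic ball, the complement of a geodesic ball, or a tube about a closed geodesic.*

**Proposition 1.** For $y,s\in\mathsf S^2$, let $\theta(G)=\angle(Gy,s)$ and $\Gamma=\{G\mid Gy=s\}$. The following hold.

(i) The set $\Gamma$ is a closed geodesic, and $\theta$ is the distance to it. If $0<\theta<\pi$, then
$$G=\exp(\theta\hat\nu)G_0,\qquad \nu=\frac{s\times Gy}{\|s\times Gy\|}=\nabla\theta,\qquad G_0\in\Gamma.$$

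(ii) Under $\mu$, the variables $\theta,\nu,G_0$ are independent. The density of $\theta$ is $\frac12\sin\theta$, the vector $\nu$ is uniform on the unit circle normal to $s$, and $G_0$ is uniform on $\Gamma$.

(iii) The tube $\{\theta\le\epsilon\}$ has measure $\frac12(1-\cos\epsilon)$ and perimeter $\frac12\sin\epsilon$.

(iv) Every measurable set with $\mu(U)\le\frac12$ satisfies $P(U)\ge\mu(U)$.

*Proof.* The set $\Gamma$ is a coset of the group of rotations about $y$. The smallest rotation taking $s$ to $Gy$ is $\exp(\theta\hat\nu)$. Differentiating $\cos\theta=s\cdot Gy$ gives $\nabla\theta=\nu$. This shows (i).

The vector $Gy$ is uniform on $\mathsf S^2$, which gives the joint law of $\theta$ and $\nu$. Right multiplication by a rotation about $y$ preserves $\mu$, $\theta$ and $\nu$, and translates $G_0$ along $\Gamma$. This shows (ii), and (iii) follows because $\|\nabla\theta\|=1$.

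For (iv), it suffices to check the three types of minimizer. A tube of measure at most $\frac12$ has $\epsilon\le\pi/2$, and then $\sin\epsilon\ge1-\cos\epsilon$.

A ball of radius $r<\pi$ has measure $(r-\sin r)/\pi$ and perimeter $(1-\cos r)/\pi$. Its measure equals $\frac12$ at a radius $r_0<3\pi/4$. The function $g(r)=1-\cos r-r+\sin r$ vanishes at $0$, increases on $[0,\pi/2]$, and decreases on $[\pi/2,\pi]$. Since $g(3\pi/4)=1+\sqrt2-3\pi/4>0$, we have $g\ge0$ on $[0,r_0]$, which settles the balls.

If the complement of a ball has measure at most $\frac12$, then $r\ge r_0$. Its perimeter is at least $(1-\cos r_0)/\pi\ge\frac12$. ∎

By (iii), for every $C$,
$$\mu(F(C))\ge1-\sum_{(i,j)\in\mathcal S}\sin^2\frac{\epsilon_{ij}}2.\tag{3}$$
Thus every constant command can be realized with all LOS visible if the half-angles are less than $2/\sqrt m$.

### B. Obstruction to Continuous Steering

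The next result involves only $b_{12}$ and $b_{21}$. Choose $Q^*\in\mathsf{SO}(3)$ with $Q^*x_{12}=x_{21}$, and let $\mathbb D=\{v\in\mathsf S^2\mid v\cdot x_{12}\ge0\}$.

**Proposition 2.** Let $R_1,R_2:\mathbb D\to\mathsf{SO}(3)$ be continuous, and suppose that $d(Q_{12}(v),Q^*H_v)\le\epsilon_{21}$ for all $v$. Then $b_{12}$ or $b_{21}$ is hidden for some $v\in\mathbb D$. This includes the case $\epsilon_{12}=\epsilon_{21}=0$.

*Proof.* Write $x=x_{12}$, and suppose that $b_{12}(v)$ is always visible. Then
$$v\mapsto\frac{x-b_{12}(v)}{\|x-b_{12}(v)\|}$$
is a continuous map of the closed hemisphere $\mathbb D$ into itself. By Brouwer's theorem, it has a fixed point $v$.

At that point, $b_{12}=x-cv$ with $c>0$. The condition $\|b_{12}\|=1$ gives $c=2v\cdot x$, so $b_{12}=-H_vx$. Since $s_{21}=-s_{12}$,
$$b_{21}=-Q_{12}b_{12}=Q_{12}H_vx.$$
This vector is within the angle $\epsilon_{21}$ of $Q^*H_v^2x=x_{21}$, so it is hidden. ∎

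To interpret this, fix an initial state and a time $T$. As $\mathbb D$ is a disc, there is a smooth family of commands, indexed by $v\in\mathbb D$, that start from the initial relative attitudes and end with $Q^d_{12}(T)=Q^*H_v$. These commands are arbitrarily slow when $T$ is large.

If the closed-loop solutions depend continuously on the command, then one of these commands causes a loss of sight or a final error greater than $\epsilon_{21}$. This applies to locally Lipschitz dynamic controllers of any order, even with preview of the command. The steering law of the next section therefore switches.

## IV. Relative Attitude Formation Tracking with Blind Cones

### A. The Dominant Component

A connected component of the visible set is *dominant* if its measure exceeds $\frac12$. Dominant components for different commands must intersect, which allows the common rotation to pass from one to another.

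**Proposition 3.** Let $y_k,s_k\in\mathsf S^2$ and $\epsilon_k\in[0,\pi)$ be arbitrary, for $k=1,\dots,m$, and let
$$F=\{G\mid\angle(Gy_k,s_k)>\epsilon_k\text{ for all }k\}.$$

(i) The set $F$ has a dominant component if
$$\sum_k(\sin\epsilon_k+1-\cos\epsilon_k)<2.\tag{4}$$

(ii) For every $\Sigma\in(0,\pi)$ there is $\epsilon_0(\Sigma)>0$, independent of $m$ and of the vectors, such that $F$ has a dominant component if
$$\sum_k\epsilon_k<\Sigma,\qquad\max_k\epsilon_k<\epsilon_0(\Sigma).\tag{5}$$

*Proof.* Suppose that $F$ has no dominant component. Its countably many components can then be sorted into three unions $U_1,U_2,U_3$, possibly empty, each of measure at most $\frac12$. This is clear if $\mu(F)\le\frac12$. Otherwise, list the components and let $U_1$ be the longest initial segment of measure at most $\frac12$. Let $U_2$ be the next component, and let $U_3$ be the rest.

Write $\theta_k(G)=\angle(Gy_k,s_k)$. For small $h>0$, define
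$$\phi_k=\min\Big\{1,\frac{(\theta_k-\epsilon_k)_+}{h}\Big\},\qquad\phi=\prod_k\phi_k,\qquad f_a=\phi\,1_{U_a}\quad(a=1,2,3).$$
The function $\phi$ vanishes on the boundary of $U_a$. Hence $f_a$ is Lipschitz, and $\nabla f_a=1_{U_a}\nabla\phi$ almost everywhere. As $0\le\phi_k\le1$, for any $\eta\in\mathsf S^2$ we have, almost everywhere,
$$\sum_a\|\nabla f_a\|\le\sum_k\|\nabla\phi_k\|,\qquad\sum_a|\eta\cdot\nabla f_a|\le\sum_k|\eta\cdot\nabla\phi_k|.\tag{6}$$

Each set $\{f_a>c\}$ with $c>0$ has measure at most $\frac12$. The coarea formula and Proposition 1(iv) give $\int f_a\,d\mu\le\int\|\nabla f_a\|\,d\mu$. Summing over $a$, and using (6) and Proposition 1(ii),
$$\int\phi\,d\mu\le\sum_a\int\|\nabla f_a\|\,d\mu\le\sum_k\frac1{2h}\int_{\epsilon_k}^{\epsilon_k+h}\sin\theta\,d\theta.\tag{7}$$
Letting $h\to0$ yields
$$1-\frac12\sum_k(1-\cos\epsilon_k)\le\mu(F)\le\frac12\sum_k\sin\epsilon_k.$$
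This contradicts (4), and shows (i).

Next, suppose that (ii) fails for some $\Sigma<\pi$. Then there is a sequence of configurations, indexed by $l$, with no dominant component, such that $\sum_k\epsilon_k<\Sigma$ and $\max_k\epsilon_k\to0$. All of the data, including $m$, may depend on $l$.

Apply the construction above with $h=1/(lm)$, and put $r_k=\epsilon_k+h$ and $\bar r=\max_kr_k$. Then $\bar r\to0$ and $\sum_kr_k\le\Sigma+1/l$. Therefore,
$$\mu(\{\phi<1\})\le\frac14\sum_kr_k^2\to0.\tag{8}$$
Let $\sigma_k$ be the uniform probability measure on the geodesic $\{\theta_k=0\}$, and define
$$\lambda_l=\frac1\pi\sum_kr_k\sigma_k.$$

Fix $\eta\in\mathsf S^2$ and a continuous function $\zeta\ge0$ with modulus of continuity $\omega$. In the coordinates of Proposition 1, $\nabla\phi_k$ equals $\nu/h$ on the shell $\{\epsilon_k<\theta_k<r_k\}$, and it vanishes almost everywhere else. The shell has measure at most $hr_k/2$, and on it $\zeta(G)\le\zeta(G_0)+\omega(\bar r)$. The mean of $|\eta\cdot\nu|$ is $\frac2\pi\|\eta\times s_k\|\le\frac2\pi$. From the independence of $\theta_k,\nu,G_0$ and from (6),
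$$\sum_a\int\zeta\,|\eta\cdot\nabla f_a|\,d\mu\le\int\big(\zeta+\omega(\bar r)\big)\,d\lambda_l.\tag{9}$$

By (7), the functions $f_a$ have uniformly bounded variation. By compactness [13, Theorem 3.23], we may pass to a subsequence along which each $f_a$ converges in $L^1$ and its derivative converges weakly as a measure. We may also assume that $\lambda_l$ converges weakly to a measure $\lambda$, whose mass is at most $\Sigma/\pi$.

Wherever $\phi=1$, the vector $(f_1,f_2,f_3)$ is a standard basis vector. By (8), the limits are therefore the indicators of sets $V_1,V_2,V_3$ that partition $\mathsf{SO}(3)$ up to a null set. These sets have finite perimeter, and $\mu(V_a)\le\frac12$. Lower semicontinuity of total variation in (9) gives the inequality of measures
$$\sum_a|\eta\cdot D1_{V_a}|\le\lambda\qquad\text{for every }\eta\in\mathsf S^2.$$

It follows that $D1_{V_a}=g_a\lambda$ for some $\mathbb R^3$-valued densities $g_a$. Using a countable dense set of $\eta$, we obtain, at $\lambda$-almost every point,
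$$g_1+g_2+g_3=0,\qquad\sum_a|\eta\cdot g_a|\le1\quad\text{for all }\eta\in\mathsf S^2.\tag{10}$$

For a set $V$ of finite perimeter, the measure $|D1_V|$ is concentrated on points where $V$ has density $\frac12$ [13, Theorems 3.59 and 3.61]. This statement is local, and it applies in coordinate charts. Three disjoint sets cannot all have density $\frac12$ at the same point. Hence, at $\lambda$-almost every point, one of the $g_a$ is zero and the other two are opposite.

Choosing $\eta$ parallel to these two vectors in (10) gives $\sum_a\|g_a\|\le1$. Finally, by Proposition 1(iv),
$$1=\sum_a\mu(V_a)\le\sum_aP(V_a)=\int\sum_a\|g_a\|\,d\lambda\le\frac\Sigma\pi<1.$$
This contradiction shows (ii). ∎

The two constants differ by the factor $2/\pi$ used in (9). Part (i) counts half the circumference of a tube on each side of a wall, while part (ii) counts only its diameter.

### B. Tracking Between $n$ Spacecraft

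Given a common rotation $G(t)$, define
$$R_i^d=GC_i,\qquad\hat\Omega_i^d=(R_i^d)^T\dot R_i^d,\qquad e_{\Omega_i}=\Omega_i-\Omega_i^d.$$
These desired angular velocities are compatible with the command in the sense of [1], because $(R_j^d)^TR_i^d=Q^d_{ij}$.

For $(i,j)\in\mathcal E$, let $c_{ij}$ be the unit vector along $b_{ij}\times b_{i\rho(i,j)}$. For positive gains $k^\alpha\ne k^\beta$, the error variables of [1] are
$$\Psi_{ij}=\frac{k^\alpha}2\|b_{ji}+Q^d_{ij}b_{ij}\|^2+\frac{k^\beta}2\|c_{ji}+Q^d_{ij}c_{ij}\|^2,$$
$$e_{ij}=k^\alpha(Q^d_{ji}b_{ji})\times b_{ij}+k^\beta(Q^d_{ji}c_{ji})\times c_{ij}.$$
Let $w_i\in\{1,2\}$ be the number of neighbors of Spacecraft $i$ in the chain, and let $e_i$ be the sum of $e_{ij}$ over these neighbors. For $k_\Omega>0$, the control input of [1] is
$$u_i=-\frac{e_i}{w_i}-k_\Omega e_{\Omega_i}+\hat\Omega_i^dJ_i\Omega_i+J_i\dot\Omega_i^d.\tag{11}$$

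If $\|\Omega_i^d\|\le B^d$ for all $i$, then [1, Proposition 1] gives
$$\|e_{ij}\|=\|e_{ji}\|,\qquad\dot\Psi_{ij}=e_{ij}\cdot e_{\Omega_i}+e_{ji}\cdot e_{\Omega_j},\tag{12}$$
$$\|\dot e_{ij}\|\le(k^\alpha+k^\beta)(\|e_{\Omega_i}\|+\|e_{\Omega_j}\|)+B^d\|e_{ij}\|.\tag{13}$$
It also states that, for fixed $0<\psi<2\min\{k^\alpha,k^\beta\}$, the function $\Psi_{ij}$ lies between two positive multiples of $\|e_{ij}\|^2$ whenever $\Psi_{ij}\le\psi$.

**Proposition 4.** Under Assumptions 1–3, suppose that the half-angles satisfy (4) or (5). Consider commands on $[0,\infty)$ for which the angular velocity of each $C_i$ is bounded by a known constant $B>0$. There are $\delta>0$ and a causal steering law $C(\cdot)\mapsto G(\cdot)$ with the following properties.

(i) The curve $G$ is smooth, its first two derivatives are bounded uniformly over these commands, and
$$\theta_{ij}(G(t),C(t))>\epsilon_{ij}+\delta\qquad\text{for all }t\ge0,\ (i,j)\in\mathcal S.$$

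(ii) There is $r>0$, independent of the command, such that the following holds for the closed loop (2), (11). If
$$d(R_i(0),R_i^d(0))+\|e_{\Omega_i}(0)\|\le r\quad\text{for all }i,$$
then every LOS is visible for all $t\ge0$, and the errors $Q_{ij}-Q^d_{ij}$ and $e_{\Omega_i}$ converge to zero exponentially.

*Proof.* The inequalities in (4) and (5) are strict. Choose $\delta>0$ such that the assumed condition still holds for the half-angles $\epsilon_{ij}+4\delta$. By Proposition 3, the visible set for these enlarged cones has a dominant component $M(C)$ for every $C$.

Fix a finite $\delta$-net in $\mathsf{SO}(3)^n$. For each net point $\bar C$, fix a rotation $G_{\bar C}\in M(\bar C)$. For any two net points, the open connected sets $M(\bar C)$ and $M(\bar C')$ intersect, as both have measure greater than $\frac12$. We can therefore fix a smooth path
$$\gamma_{\bar C,\bar C'}:[0,1]\to M(\bar C)\cup M(\bar C')$$
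from $G_{\bar C}$ to $G_{\bar C'}$ that is constant near both ends.

Let $\tau=\delta/B$. At time $l\tau$, for $l=0,1,\dots$, select a net point $\bar C^{\,l}$ within $\delta$ of $C(l\tau)$. Put $\bar C^{\,-1}=\bar C^{\,0}$. The steering law is
$$G(t)=\gamma_{\bar C^{\,l-1},\bar C^{\,l}}\Big(\frac t\tau-l\Big),\qquad l\tau\le t\le(l+1)\tau.\tag{14}$$
It is causal and smooth. Its derivatives are uniformly bounded because only finitely many paths are used. On the interval in (14), $C(t)$ is within $3\delta$ of both net points. Hence (1) gives $\theta_{ij}>\epsilon_{ij}+4\delta-3\delta$. This shows (i), and it provides a bound $B^d$ that is independent of the command.

For (ii), we first analyze (11) as if every LOS were available, and then verify that it is. From (2) and (11),
$$J_i\dot e_{\Omega_i}=(J_i\Omega_i)\times e_{\Omega_i}-\frac{e_i}{w_i}-k_\Omega e_{\Omega_i}.\tag{15}$$
Following the Lyapunov construction of [1], define
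$$\mathcal U=\sum_{i<n}\Psi_{i,i+1}+\frac12\sum_iw_i\,e_{\Omega_i}\cdot J_ie_{\Omega_i},\qquad\mathcal V=\mathcal U+c\sum_iw_i\,e_i\cdot J_ie_{\Omega_i}.$$
By (12) and (15), $\dot{\mathcal U}=-k_\Omega\sum_iw_i\|e_{\Omega_i}\|^2$. Since $\mathcal U(0)=O(r^2)$, for small $r$ we have $\mathcal U(t)\le\psi$ for all $t$, and each $\Omega_i$ is uniformly bounded.

Let $e$ and $e_\Omega$ be the stacked vectors of the $e_i$ and the $e_{\Omega_i}$. We have $e_{12}=e_1$, and by (12),
$$\|e_{i,i+1}\|\le\|e_i\|+\|e_{i-1,i}\|\qquad(1<i<n).$$
Thus $\mathcal U$ lies between two positive multiples of $\|e\|^2+\|e_\Omega\|^2$, and so does $\mathcal V$ for small $c>0$. From (13) and (15),
$$\dot{\mathcal V}\le-k_\Omega\|e_\Omega\|^2-c\|e\|^2+cK\big(\|e\|\|e_\Omega\|+\|e_\Omega\|^2\big),$$
where $K$ is independent of $c$ and of the command. For small $c$, the right-hand side is negative definite. Hence there are constants $K',\kappa>0$ such that
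$$\|e(t)\|+\|e_\Omega(t)\|\le K'r\exp(-\kappa t).$$

The vectors $b_{ij},c_{ij}$ are orthonormal, with $b_{ji}=-Q_{ij}b_{ij}$ and $c_{ji}=-Q_{ij}c_{ij}$. So $\Psi_{ij}$ bounds a positive multiple of $\|Q_{ij}-Q^d_{ij}\|^2$, and the relative attitudes converge exponentially.

It remains to bound the absolute attitude errors, which (11) does not regulate. The derivative of $R_i(R_i^d)^T$ is $R_i\hat e_{\Omega_i}(R_i^d)^T$. Therefore,
$$d(R_i(t),R_i^d(t))\le r+\int_0^\infty\|e_{\Omega_i}\|\,dt\le r\Big(1+\frac{K'}\kappa\Big).$$
For small $r$, this is less than $\delta$. By (i), every LOS is then visible. ∎

The steering law affects the controller only through $\Omega_i^d$ and $\dot\Omega_i^d$. It is centralized, and it needs the blind cones and the directions $s_{ij}$ in one fixed frame. Those directions can be computed from the LOS at a single instant. The required angular rates are finite, but no useful estimate of them is claimed.

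### C. Blinding Commands

We now show that the constant $\pi$ is optimal, and that small cones also defeat ordinary formations.

**Proposition 5.** Let all half-angles equal $\epsilon$. For any assignment map, the following hold.

(i) If $\epsilon>\pi/m$, there are positions and blind axes satisfying Assumptions 1–3 for which some command is blinding.

(ii) Let $n$ be even, and let the spacecraft occupy the vertices of a regular polygon in cyclic order. If $\epsilon\ge2\pi/n$, there is a blinding command for every choice of blind axes.

(iii) Let the positions be independent samples from a rotationally symmetric density on $\mathbb R^3$, and let $\epsilon=50(\log n)/n$. With probability tending to one as $n\to\infty$, there is a blinding command for every choice of blind axes.

In (ii) and (iii), one desired relative attitude of the chain makes a single revolution about a fixed axis, and the others are constant.

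*Proof.* For (i), first place the spacecraft in order on a line, so that $s_{ij}=\operatorname{sgn}(j-i)\,s$. Put $L_i=\pi m_i/m$. Then $\sum_i2L_i=2\pi$. Also $L_i<\pi/2$, since $m_i=2$ and $m=6$ when $n=3$, and $m\ge m_i+6>2m_i$ when $n\ge4$.

Divide the arc
$$A_i=\{(\cos\beta,\sin\beta,0)\mid|\beta|\le L_i\}$$
into $m_i$ equal pieces. Choose the blind axes of Spacecraft $i$ so that the vectors $\operatorname{sgn}(j-i)\,x_{ij}$ are the midpoints of the pieces. Then
$$G^Ts\in C_iA_i\quad\Longrightarrow\quad\theta_{ij}(G,C)\le\pi/m\ \text{ for some }j.\tag{16}$$

Divide $\mathsf S^2$ by meridians into $n$ closed sectors of widths $2L_i$, with central longitudes $\varphi_i$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. For $|t|\le\pi/2$, take the command
$$C_i(t)=\exp(\varphi_i\hat{\mathbf e}_3)\exp(-t_i\hat{\mathbf e}_2),\qquad t_i=\arg(\cos L_i\cos t+\mathrm i\sin t).$$

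For $z$ in the $i$-th sector, put $\xi=\exp(-\varphi_i\hat{\mathbf e}_3)z$, so that $|\xi_2|\le\xi_1\tan L_i$. Define
$$\Lambda(z)=\arg\Big(\frac{\xi_1}{\cos L_i}+\mathrm i\,\xi_3\Big)\in\Big[-\frac\pi2,\frac\pi2\Big].$$
On the boundary of each sector, $\Lambda$ is the ordinary latitude. It is therefore continuous on $\mathsf S^2$.

If $\Lambda(z)=t$, then $(\xi_1,\xi_3)$ is a positive multiple of $(\cos t_i,\sin t_i)$. Consequently,
$$\xi=(\cos\beta\cos t_i,\ \sin\beta,\ \cos\beta\sin t_i)$$
for some $|\beta|<\pi/2$ with $|\tan\beta|\le\tan L_i$. This means that $z\in C_i(t)A_i$.

For any continuous $G(t)$, the function $\Lambda(G(t)^Ts)-t$ is nonnegative at $t=-\pi/2$ and nonpositive at $t=\pi/2$. It vanishes at some time, and then (16) applies. Finally, perturb the positions so that no three are collinear and each $s_{ij}$ moves by less than $\epsilon-\pi/m$. The same command is then blinding for the half-angle $\epsilon$. This shows (i).

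For (ii) and (iii), put $p=\lfloor n/2\rfloor$, and select one sensor $(i,j_i)\in\mathcal S$ on each spacecraft. Suppose that, for every $v\in\mathsf S^2$,
$$\min_{i\le p}|v\cdot s_{ij_i}|\le\sin\frac\epsilon2,\qquad\min_{i>p}|v\cdot s_{ij_i}|\le\sin\frac\epsilon2.\tag{17}$$
Choose rotations $C_i^0$ with $C_i^0x_{ij_i}=-s_{ij_i}$. With $Z(t)=\exp(t\hat{\mathbf e}_3)$ for $0\le t\le2\pi$, let
$$C_i(t)=C_i^0\quad(i\le p),\qquad C_i(t)=Z(t)C_i^0\quad(i>p).$$
Only the link between Spacecraft $p$ and $p+1$ turns. Since $\angle(-H_vs,s)=2\arcsin|v\cdot s|$, condition (17) implies that a LOS is hidden whenever $G$ or $GZ$ is a half-turn.

Lift a continuous $G(t)$ to a unit quaternion $q(t)$. Lift $Z(t)$ to $z(t)$, with $z(0)=1$ and $z(2\pi)=-1$. The product $\operatorname{Re}(q)\operatorname{Re}(qz)$ is nonnegative at $t=0$ and nonpositive at $t=2\pi$, so it vanishes at some time. A unit quaternion with zero real part represents a half-turn. Hence the command is blinding, and it remains to verify (17).

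For the polygon, take $j_i=i+1$ for $i\le p$ and $j_i=i-1$ for $i>p$. Each group consists of the directions of $n/2$ consecutive sides. Together with their negatives, these directions are spaced by $2\pi/n$ around a great circle. That circle contains a point orthogonal to $v$, so each minimum in (17) is at most $\sin(\pi/n)$. This shows (ii).

For random positions, take $j_i=i+1$ for $i<n$, and $j_n=n-1$. The directions $s_{i,i+1}$ with odd $i$ are independent and uniform on $\mathsf S^2$, and each group contains at least $n/4-1$ of them.

Put $h=\frac12\sin(\epsilon/2)$, and choose a Euclidean $h$-net of $\mathsf S^2$ with at most $(3/h)^3$ points. If both minima in (17) are at most $h$ at every net point, then (17) holds everywhere. For fixed $v$ and uniform $s$, the probability that $|v\cdot s|\le h$ is $h$. Thus (17) fails with probability at most
$$2(3/h)^3(1-h)^{n/4-1}=n^{3-50/16+o(1)}\to0.$$
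This shows (iii). ∎

Propositions 4 and 5(i) determine the worst-case threshold. For any $\Sigma<\pi$ and all sufficiently large $m$, equal half-angles below $\Sigma/m$ satisfy (5). Therefore, uniformly over assignment maps,
$$\boxed{\ \inf_{\text{positions, blind axes}}\epsilon^*=\frac{\pi+o(1)}{m}\qquad(n\to\infty).\ }$$
For regular polygons with even $n$ and any blind axes, the bound $m\le4n$ gives
$$\frac{\pi-o(1)}{4n}\le\epsilon^*\le\frac{2\pi}n.$$
At the half-angles $2\pi/n$ and $50(\log n)/n$ of Proposition 5, the right-hand side of (3) tends to one. Nearly all common rotations are admissible at each instant, yet no continuous choice among them exists.

Two questions are not settled here. First, the constant $\epsilon_0(\Sigma)$ is obtained by compactness, and it is not proved that $\sum\epsilon_{ij}<\pi$ alone suffices for cones of every size. Second, the examples that attain $\pi$ are nearly collinear and use specially mounted sensors. The threshold for the most favorable positions and mountings is not determined.

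## V. Numerical Example

The bounds are evaluated for the seven-spacecraft chain of [1], whose six edges are assigned the third spacecraft $3,4,5,7,7,5$, in order. The numbers of measured LOS are $2,3,3,3,3,2,2$, so $m=18$. All half-angles are taken equal to $\epsilon$.

| Half-angle | Conclusion | Reason |
|---|---|---|
| $\epsilon\le6^\circ$ | Every command of bounded rate can be realized with all LOS visible, for all positions and blind axes. | Proposition 4, since $18(\sin6^\circ+1-\cos6^\circ)\approx1.980<2$ |
| $\epsilon>10^\circ$ | Some positions and blind axes admit a blinding command. | Proposition 5(i), since $\pi/18=10^\circ$ |
| $\epsilon\le27^\circ$ | Every constant command can be realized with all LOS visible. | Inequality (3), since $18\sin^2(13.5^\circ)\approx0.981<1$ |

For instance, at $\epsilon=10.1^\circ$, at least $86\%$ of all common rotations are admissible at every instant of the blinding command. Checking each commanded configuration separately would not reveal that the maneuver is impossible.
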